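# Local Projections vs. VARs: The Bias-Variance Frontier with Arbitrary Persistence and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the joint large-sample distribution of Local Projection (LP) and Vector Autoregression (VAR) impulse response estimators in a locally misspecified VAR whose roots may lie anywhere on or inside the unit circle. The horizon $h$ may grow with the sample size $T$. The misspecification has size $M/\sqrt T$, with $M$ possibly diverging, and may be nonlinear or time-varying. Measured in LP standard errors, the error of our approximation is of order $(1+M)^2\sqrt{h/T}$, uniformly in the roots, and normality can fail whenever this quantity does not vanish. For Gaussian shocks and fixed $M$, weighted averages of LP and VAR trace out the frontier of worst-case bias and variance among all estimators.

## 1 Introduction

Applied researchers who estimate impulse responses usually choose between the local projections (LPs) of Jordà (2005) and the vector autoregressions (VARs) of Sims (1980). Li, Plagborg-Møller, and Wolf (2024, henceforth LPW) framed this choice as a trade-off between the low bias of LP and the low variance of VAR. Their Proposition 1 establishes the trade-off at a fixed horizon, for one bivariate data generating process (DGP) with an exact unit root. Montiel Olea, Plagborg-Møller, Qian, and Wolf (2026, henceforth MPQW) supplied a general theory for stationary DGPs, again at fixed horizons. Yet the two estimators differ most at long horizons, and they are typically applied to data in levels, whose persistence is unknown.

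In this paper we characterize the trade-off in that setting. Let $T$ be the sample size, $h$ the horizon, and $M/\sqrt T$ the root mean square of the term omitted from the VAR, in units of the shocks. There are three main results.

1. Both estimators admit explicit expansions whose error, in LP standard errors, is $O_p((1+M)^2\sqrt{h/T})$. The bound is uniform over all non-explosive VARs. It covers cointegration, near-unit and seasonal roots, and higher orders of integration.
2. The implied condition $(1+M)^4h=o(T)$ is necessary as well as sufficient for uniform joint normality. LP therefore tolerates misspecification up to order $(hT)^{-1/4}$, a threshold that shrinks with the horizon.
3. With Gaussian shocks and fixed $M$, no estimator offers a better combination of worst-case asymptotic bias and variance than a weighted average of LP and VAR. This holds at all non-explosive roots and all horizons $h=o(T)$.

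**Literature.** The local misspecification framework is due to Schorfheide (2005). The closest paper is MPQW. For stationary DGPs and fixed $h$, they prove that LP is "doubly robust" to moving average terms of order $T^{-\zeta}$ with $\zeta>1/4$. They also derive the worst-case VAR bias and the best linear combination of the two estimators. We show that their formulas survive without stationarity, and we find the horizons at which they break down. The 2024 version of their paper conjectures an extension to small nonlinearities and time variation, which we obtain under a variance condition.

Montiel Olea and Plagborg-Møller (2021) and Xu (2026) establish LP inference that is uniform over persistence and growing horizons when enough lags are included. Guo, Wang, and Xu (2026) develop persistence-robust LP inference under local misspecification, in a parameter space where each variable has one real root that may approach $\pm1$. These papers, like the supplement to MPQW, allow conditional heteroskedasticity, which we do not. We instead leave the root configuration unrestricted, prove that the regressors are non-degenerate, and treat the VAR estimator, which is the harder case. Phillips (1998) showed that VAR impulse responses have non-normal limits under unit roots when $h$ is proportional to $T$.

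Nemtyrev and Boldea (2026), Chen, Pesavento, and Vonnak (2026), and Montiel Olea and Zubova (2026) study how to combine LP and VAR estimates. Our lower bound applies to arbitrary functions of the data. Its last step is an information inequality argument of the kind Low (1995) used in Gaussian models. The proofs also borrow the log-determinant recursion of Lai and Wei (1982) and the classical Takenaka–Malmquist construction of rational orthonormal bases (see Heuberger, Van den Hof, and Wahlberg, 2005).

**Outline.** Section 2 derives the trade-off. Section 3 shows that neither its range of validity nor the trade-off itself can be improved. Section 4 concludes. Proofs are in the appendix.

## 2 The bias-variance trade-off

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\preceq$ for the positive semidefinite order, and $e_j$ for the $j$-th unit vector. A *kernel* is a sequence of matrices $k=(k_\ell)_{\ell\ge1}$. We set $\langle k,\tilde k\rangle\equiv\sum_\ell\operatorname{trace}(k_\ell'\tilde k_\ell)$, $\|k\|^2\equiv\langle k,k\rangle$, and $k(L)\varepsilon_t\equiv\sum_{\ell\ge1}k_\ell\varepsilon_{t-\ell}$.

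### 2.1 General result

**Model.** The researcher observes $w_0,\dots,w_T\in\mathbb R^d$, where
$$w_t=Aw_{t-1}+Bu_t,\qquad u_t=\varepsilon_t+v_t .\tag{1}$$
Here $\varepsilon_t\in\mathbb R^n$ contains the structural shocks and $v_t$ is the misspecification. Models with several lags are covered through the companion form. The outcome is $y_t=c'w_t$, the shock of interest is $\varepsilon_{j,t}$, and the horizon is $h\ge1$.

The integers $d,n,j$ are fixed. Everything else, including $A$, $B$, $h$, and the bound $M$ below, may depend on $T$ in any way. Our results are therefore uniform over the DGPs that satisfy the assumptions. Define
$$F_\ell\equiv A^{\ell-1}B,\qquad \Gamma_m\equiv\sum_{\ell=1}^mF_\ell F_\ell',\qquad \alpha_\ell\equiv\frac1{\sqrt T}\sum_{t=1}^TE(v_t\varepsilon_{t-\ell}').$$

**Assumption 1.** *For some filtration $\{\mathcal F_t\}$ and some constant $K$ that does not depend on $T$:*

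*(i) The variables $\varepsilon_{i,t}$, $i\le n$, $t\in\mathbb Z$, are mutually independent, with mean 0, variance 1, and fourth moment at most $K$. The vector $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.*

*(ii) All eigenvalues of $A$ have modulus at most $1+K/T$, the matrix $\Gamma_d$ is nonsingular, and $c'B\neq0$.*

*(iii) For $i\le j$, we have $B_{ii}\ne0$ and $B_{ik}=0$ for all $k>i$.*

*(iv) $v_t$ is $\mathcal F_{t-1}$-measurable, $\sum_{t=1}^TE|v_t|^2\le M^2$, and $E|\sum_{t=1}^Tv_t\varepsilon_{t-\ell}'-\sqrt T\alpha_\ell|^2\le KM^2$ for all $\ell\ge1$.*

*(v) $w_0$ is $\mathcal F_0$-measurable and $E(w_0w_0')\preceq K(1+M)^2\Gamma_T$.*

Part (ii) places no restriction on the multiplicity of the roots or on the eigenvectors. Part (iii) is recursive identification, with an observed shock as a special case. By Bessel's inequality, part (iv) implies $\|\alpha\|\le M$. The leading example is the moving average
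$$v_t=T^{-1/2}\alpha(L)\varepsilon_t,\qquad\|\alpha\|\le M.\tag{2}$$
For $K$ large enough, part (iv) holds for (2), and more generally for $v_t=\sum_\ell a_{t,\ell}\varepsilon_{t-\ell}$ with $\sum_{t,\ell}|a_{t,\ell}|^2\le M^2$, by fact (F1) in the appendix. It also holds for nonlinear terms $v_t=T^{-1/2}\phi_t(\varepsilon_{t-1},\dots,\varepsilon_{t-p})$ with $p$ fixed and $E|\phi_t|^4\le M^4$. In that case each summand in (iv) is correlated with at most $(p+1)^2$ others.

Let $\psi_k'\equiv c'A^kB/B_{jj}$. The impulse response of interest is
$$\theta_{h,T}\equiv e_j'\psi_h+T^{-1/2}\sum_{\ell=1}^h\psi_{h-\ell}'\alpha_\ell e_j .$$
If $(v_t,\varepsilon_t)$ is stationary, this equals $\operatorname{Cov}(y_{t+h},\varepsilon_{j,t})/B_{jj}$. Under time variation, the effects that operate through $v_t$ are averaged over dates.

**Estimators.** We study the two least-squares estimators.

1. **LP.** $\hat\beta_h$ is the coefficient on $w_{j,t}$ in a regression of $y_{t+h}$ on $w_{1,t},\dots,w_{j,t}$ and $w_{t-1}$, over $t=1,\dots,T-h$.
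2. **VAR.** $\hat\delta_h\equiv c'\hat A^h\hat\gamma$. Here $\hat A$ comes from regressing $w_t$ on $w_{t-1}$ over $t=1,\dots,T$. The vector $\hat\gamma$ collects the coefficients on $w_{j,t}$ when $w_{1,t},\dots,w_{j,t}$ are added to that regression. It is the usual Cholesky impact vector with a unit effect normalization.

**Trade-off.** Let $\bar\psi$ be $\psi_h$ with its first $j$ entries set to zero. The estimators are governed by two kernels,
$$q_\ell\equiv\psi_{h-\ell}e_j'\,1(\ell\le h),\qquad g_\ell\equiv\Pi F_\ell\,1(\ell\le T),\qquad\text{where }\ \Pi\equiv\Big(\sum_{\ell=1}^hq_\ell F_\ell'\Big)\Gamma_T^{-1}.$$
Thus $g$ is the projection of $q$ on the kernels that the VAR regressors can generate, and $\langle q,g\rangle=\|g\|^2$. Define
$$\operatorname{aVar}_{\rm LP}\equiv|\bar\psi|^2+\|q\|^2,\qquad \operatorname{aVar}_{\rm VAR}\equiv|\bar\psi|^2+\|g\|^2,\qquad \operatorname{aBias}_{\rm VAR}\equiv\langle g-q,\alpha\rangle .$$
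Write $\sigma^2\equiv\operatorname{aVar}_{\rm LP}>0$ and $r_T\equiv\sqrt{\operatorname{aVar}_{\rm VAR}}/\sigma\in[0,1]$, and let
$$Z(k)\equiv\frac1{\sqrt T}\sum_{t=1}^T\varepsilon_t'\{\bar\psi\,\varepsilon_{j,t}+k(L)\varepsilon_t\}.$$

**Proposition 1.** *Let Assumption 1 hold, and suppose that $\kappa_T\equiv(1+M)^2\sqrt{h/T}\to0$. Then*
$$\sqrt T(\hat\beta_h-\theta_{h,T})=Z(q)+O_p(\sigma\kappa_T),\tag{3}$$
$$\sqrt T(\hat\delta_h-\theta_{h,T})=Z(g)+\operatorname{aBias}_{\rm VAR}+O_p(\sigma\kappa_T).\tag{4}$$
*Along any subsequence on which $r_T\to r$,*
$$\frac1\sigma\begin{pmatrix}\sqrt T(\hat\beta_h-\theta_{h,T})\\ \sqrt T(\hat\delta_h-\theta_{h,T})-\operatorname{aBias}_{\rm VAR}\end{pmatrix}\xrightarrow{d}N\left(0,\begin{pmatrix}1&r^2\\r^2&r^2\end{pmatrix}\right).\tag{5}$$

*Proof.* See Appendix A.2.

The limit is normal even though $\hat A$ may have a Dickey–Fuller type distribution. The reason is that $q$ involves only $h$ lags, so it is almost orthogonal to the components of $w_t$ whose memory is comparable to $T$. Lemma A.3 makes this precise, with constants that do not depend on the roots.

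With fixed $h$, a fixed stable $A$, and $M\propto T^{1/2-\zeta}$, the condition $\kappa_T\to0$ is MPQW's condition $\zeta>1/4$. Even in that case (4) sharpens their VAR expansion, whose remainder is $o_p(1+M)$ on this scale, against $o_p(1)$ here.

MPQW's worst-case calculation now extends to all non-explosive roots and to long horizons. By Cauchy–Schwarz,
$$\max_{\|\alpha\|\le M}|\operatorname{aBias}_{\rm VAR}|=M\|q-g\|=M\sqrt{\operatorname{aVar}_{\rm LP}-\operatorname{aVar}_{\rm VAR}}.\tag{6}$$
LPW's loss function puts weight $\omega$ on squared bias and $1-\omega$ on variance. Whenever the variances differ, LP has the lower worst-case loss if and only if $\omega>1/(1+M^2)$, regardless of persistence and horizon.

### 2.2 Illustrative examples

LPW's DGP is
$$y_t=y_{t-1}+\varepsilon_{1,t}+\tau\varepsilon_{1,t-1}+\frac{\bar\alpha}{\sqrt T}\varepsilon_{1,t-2}+\sigma_2\varepsilon_{2,t},\qquad w_t=(\varepsilon_{1,t},y_t)'.$$
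With independent shocks, it satisfies Assumption 1 with $j=1$ and $M=|\bar\alpha|/\sigma_2$. We have $\psi_0=(1,\sigma_2)'$ and $\psi_k=(1+\tau,\sigma_2)'$ for $k\ge1$, so
$$\operatorname{aVar}_{\rm LP}=1+(h-1)(1+\tau)^2+(h+1)\sigma_2^2 .$$
The rows of $F$ span the same space as the orthogonal sequences $(e_1',0,0,\dots)$ and $(\sigma_2e_2',\psi_1',\psi_1',\dots)$. Hence $g$ is within distance $O(h/\sqrt T)$ of the kernel $(q_1,0,0,\dots)$. Also $\sigma\kappa_T=O(h/\sqrt T)$. For $2\le h=o(\sqrt T)$, equation (4) therefore gives
$$\sqrt T(\hat\delta_h-\theta_{h,T})\xrightarrow{d}N\big(-\bar\alpha,\ (1+\tau)^2+2\sigma_2^2\big).$$
These are the formulas of LPW's Proposition 1. They now hold for all $h=o(T)$ in the case of LP, and for all $h=o(\sqrt T)$ in the case of VAR.

In that example $r_T\to0$ as $h$ grows, but this is not true in general. For a scalar AR(1) with $A=e^{-x/h}$, $x>0$, $B=1$, and $h\to\infty$, we get
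$$r_T^2=\frac{h^2A^{2h-2}}{\Gamma_h\Gamma_T}\to\frac{4x^2}{e^{2x}-1},$$
which is about $0.63$ at $x=1$. The precision advantage of the VAR is thus modest when the horizon is comparable to the half-life of the shock.

## 3 Limits of the trade-off

### 3.1 The condition on horizon and misspecification cannot be weakened

A misspecified random walk shows that the remainder in (3) has the right order, and that $\kappa_T\to0$ is needed for (5).

**Proposition 2.** *Let $d=n=1$, $A=B=c=1$, and $w_0=0$, with Gaussian shocks, so that $\sigma^2=h$.*

*(i) Let $v_t$ be given by (2) with $\alpha_\ell=M(2h)^{-1/2}1(\ell\le2h)$. If $M\to\infty$ and $\kappa_T=O(1)$, then*
$$\frac{\sqrt T(\hat\beta_h-\theta_{h,T})}\sigma=\frac{Z(q)}\sigma+\kappa_T\Big\{\frac{3h-1}{4h}+o_p(1)\Big\},\qquad \frac{Z(q)}\sigma\xrightarrow{d}N(0,1).$$

*(ii) If $v_t=0$ and $h/T\to\lambda>0$, then $\sqrt T(\hat\delta_h-\theta_{h,T})/\sigma$ has a non-degenerate, non-normal limit.*

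*Proof.* See Appendix A.3.

Part (ii) is known (Phillips, 1998), and we include it to complete the following argument. Take any bounds $M$ and horizons $h<T$ with $\kappa_T\not\to0$. Along a subsequence, either $h/T\to\lambda>0$, or $h/T\to0$ and we can lower $M$ so that $\kappa_T$ has a finite positive limit. In both cases (5) fails for some DGP that satisfies Assumption 1.

### 3.2 No estimator improves on averages of LP and VAR

LPW ask whether shrinkage or model averaging can deliver a better trade-off than least squares. We answer the corresponding worst-case question for all estimators.

Fix $M\in(0,\infty)$, the vector $c$, and horizons $h=o(T)$. Let $\mathcal S(r)$ be the set of sequences of DGPs, indexed by any infinite set of sample sizes, that satisfy Assumption 1 for some $K$ and have Gaussian shocks, $w_0=0$, misspecification of the form (2), and $r_T\to r$.

Consider any estimator $\hat\theta$ for which $\sqrt T(\hat\theta-\theta_{h,T})/\sigma$ is tight along each sequence in $\mathcal S(r)$. Let $\bar b$ and $\bar v$ be the suprema of the absolute mean and of the variance of its limit distributions along such sequences. A moment that does not exist counts as infinite.

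**Proposition 3.** *If $\mathcal S(r)$ is non-empty and $\bar b<\infty$, then*
$$\bar v\ \ge\ r^2+\Big(\sqrt{1-r^2}-\bar b/M\Big)_+^2.\tag{7}$$
*For each $\lambda\in[0,1]$, the estimator $\lambda\hat\beta_h+(1-\lambda)\hat\delta_h$ attains equality, with $\bar b=(1-\lambda)M\sqrt{1-r^2}$ and $\bar v=r^2+\lambda^2(1-r^2)$.*

*Proof.* See Appendix A.4.

The bound is local. Its proof uses only DGPs that are contiguous to an arbitrary given sequence of exact VARs in $\mathcal S(r)$, so it is not driven by an unfavorable choice of roots.

Setting $\bar b=0$ shows that LP has the smallest worst-case variance among asymptotically unbiased estimators. More generally, the loss $\omega\bar b^2+(1-\omega)\bar v$ is minimized by the average with
$$\lambda=\frac{\omega M^2}{\omega M^2+1-\omega},$$
a weight that requires no knowledge of the roots. This loss evaluates bias and variance each at its own worst case. If one instead takes the worst case of their sum, nonlinear combinations can do better (Montiel Olea and Zubova, 2026).

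## 4 Conclusion and directions for future research

The bias-variance trade-off between LP and VAR has the same form for stationary and non-stationary data. Its range of validity is determined by the horizon and the size of the misspecification, through $(1+M)^4h/T$. For Gaussian shocks and fixed $M$, other estimators cannot improve on it.

Our results concern independent homoskedastic shocks, recursive identification, and regressions without deterministic terms. It would be useful to relax these conditions. The frontier for horizons proportional to $T$ also remains open.

## Appendix A Proofs

Write $\mu\equiv1+M$. The symbols $C$ and $\lesssim$ involve constants that depend only on $d,n,K$. For a time series $x_t$, let $|x|_T^2\equiv\sum_{t=1}^T|x_t|^2$. An interval subscript on $\|\cdot\|$ or $\langle\cdot,\cdot\rangle$ restricts the lags. Define
$$\|k\|_1\equiv\sum_\ell|k_\ell|,\qquad\|k\|_*\equiv\|k\|_1+\Big(\sum_\ell\ell|k_\ell|^2\Big)^{1/2}.$$
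We use four elementary facts.

- **(F1)** A quadratic form in the shocks with coefficient matrix $Q$ has variance $\lesssim|Q|^2$.
- **(F2)** If $x_t$ is $\mathcal F_{t-1}$-measurable and $s\ge0$, then $E|\sum_{t=1}^Tx_t\varepsilon_{t+s}'|^2=nE|x|_T^2$.
- **(F3)** By Assumption 1(iv), $\sum_{t=1}^Tv_t'k(L)\varepsilon_t=\sqrt T\langle k,\alpha\rangle+O_p(M\|k\|_1)$.
- **(F4)** We have $\|k\|_{(m,\infty)}\le\|k\|_*/\sqrt m$. If $k$ vanishes after lag $m$, then $\|k\|_*\le2\sqrt m\|k\|$. In particular, $\|q\|_*\le2\sigma\sqrt h$.

### A.1 Auxiliary lemmas

The first three lemmas are deterministic. Let $\mathcal V\equiv\{(a'F_\ell)_{\ell\ge1}:a\in\mathbb R^d\}$. This space is invariant under the left shift $(f_1,f_2,\dots)\mapsto(f_2,f_3,\dots)$.

**Lemma A.1.** *There is a constant $C_0\ge1$, depending only on $d$ and $K$, such that for $d\le m\le T$, $f\in\mathcal V$, and $i\ge0$,*
$$\|f\|^2_{[1,2m]}\le C_0\|f\|^2_{[1,m]},\qquad\|f\|^2_{(im,(i+1)m]}\le C_0^i\|f\|^2_{[1,m]}.$$
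*Consequently $\Gamma_T\preceq(2T/m)^C\Gamma_m$, and $A^\ell\Gamma_mA^{\ell\prime}\preceq C_0\Gamma_m$ for $\ell\le m$.*

*Proof.* Let $s=\lfloor m/d\rfloor\ge m/(2d)$. The eigenvalues of $A^s$ have modulus at most $e^K$. The Cayley–Hamilton theorem for $A^s$ therefore gives $f_\ell=\sum_{i=1}^dc_if_{\ell-is}$ for $\ell>ds$, with $\sum_i|c_i|\le(1+e^K)^d$. Hence $\|f\|_{(N,N+s]}\le(1+e^K)^d\|f\|_{[1,N]}$ for all $N\ge m$.

Applying this at most $2d$ times proves the first inequality, which says that $\Gamma_{2m}\preceq C_0\Gamma_m$. The other claims follow by iteration and shift invariance. ∎

**Lemma A.2.** *Let $\mathcal W$ be a left-shift invariant space of square-summable $\mathbb C^n$-valued sequences, with dimension at most $d$. The orthogonal projection $P_{\mathcal W}$ satisfies $\|P_{\mathcal W}k\|_*\lesssim\|k\|_1$.*

*Proof.* In this proof, index sequences from 0 and identify them with their generating functions. Define
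$$\nu(f)\equiv\sum_\ell|f_\ell|+\sup_\ell\ell|f_\ell|,$$
using operator norms for matrix coefficients. This norm is submultiplicative under convolution and dominates $\|\cdot\|_*$ up to a constant. It suffices to find an orthonormal basis of $\mathcal W$ whose elements satisfy $\nu(f)\sup_\ell|f_\ell|\lesssim1$, since $|\langle k,f\rangle|\le\|k\|_1\sup_\ell|f_\ell|$.

We use induction on the dimension. The left shift has a unit eigenvector in $\mathcal W$, of the form $f_\ell=(1-|\lambda|^2)^{1/2}\lambda^\ell a$ with $|a|=1$ and $|\lambda|<1$. Since $\ell|\lambda|^{\ell-1}\le1/(1-|\lambda|)$, we have $\nu(f)\sup_\ell|f_\ell|\le4$. Define
$$\Theta(z)\equiv I-aa^*+\frac{z-\bar\lambda}{1-\lambda z}aa^* .$$
Its coefficient at lag $\ell\ge1$ is $(1-|\lambda|^2)\lambda^{\ell-1}aa^*$, so $\nu(\Theta)\le5$. It is unitary on the unit circle, and multiplication by $\Theta$ is an isometry onto $\{\phi:a^*\phi(\bar\lambda)=0\}=f^\perp$.

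The space $\mathcal W_1\equiv\{\phi:\Theta\phi\in\mathcal W\}$ therefore has dimension $\dim\mathcal W-1$, and $\mathcal W_1^\perp=\{\phi:\Theta\phi\in\mathcal W^\perp\}$. Since $\mathcal W^\perp$ is invariant under multiplication by $z$, so is $\mathcal W_1^\perp$. Hence $\mathcal W_1$ is left-shift invariant.

Take the basis of $\mathcal W_1$ given by the induction hypothesis, multiply it by $\Theta$, and append $f$. The multiplication raises each of $\nu(\cdot)$ and $\sup_\ell|\cdot|$ by a factor of at most 5. ∎

For $\max\{h,d\}\le m\le T$, let $\Pi_m\equiv(\sum_\ell q_\ell F_\ell')\Gamma_m^{-1}$, so that $\Pi_T=\Pi$.

**Lemma A.3.** *(a) The kernel $\Pi_mF_\ell1(\ell\le2m)$ has $\|\cdot\|_*\lesssim\sigma\sqrt h$. In particular, $\|g\|_*\lesssim\sigma\sqrt h$.*

*(b) $|(\Pi-\Pi_m)\Gamma_m^{1/2}|\lesssim\sigma\sqrt{h/m}$.*

*Proof.* We argue row by row. Let $g^{(m)}\in\mathcal V$ be a row of $\Pi_mF$, and write $q$ for the matching row. Then $\langle g^{(m)},f\rangle_{[1,m]}=\langle q,f\rangle$ for all $f\in\mathcal V$.

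(a) Choose $\rho>0$ with $\rho^{2m}=1/(2C_0)$. By Lemma A.1, $\sum_\ell\rho^{2\ell}|f_\ell|^2\le2\|f\|^2_{[1,m]}$ for $f\in\mathcal V$. So Lemma A.2 applies to the complex span of $\{(\rho^\ell f_\ell):f\in\mathcal V\}$.

The projection of $(\rho^{-\ell}q_\ell)$ on this space has the form $p_\ell=\rho^\ell g^\circ_\ell$ with $g^\circ\in\mathcal V$. It satisfies $\|p\|_*\lesssim\sigma\sqrt h$ and $\langle q,f\rangle=\sum_\ell p_\ell(\rho^\ell f_\ell)'$ for $f\in\mathcal V$. Hence
$$\langle g^{(m)}-g^\circ,f\rangle_{[1,m]}=\sum_\ell\{1-\rho^{-2\ell}1(\ell\le m)\}\,p_\ell(\rho^\ell f_\ell)'.$$
The factor in braces is at most $C\sqrt{\ell/m}$ in absolute value, so the sum is $\lesssim\sigma\sqrt{h/m}\,\|f\|_{[1,m]}$. Taking $f=g^{(m)}-g^\circ$ and using Lemma A.1 gives
$$\|g^{(m)}-g^\circ\|_{[1,2m]}\lesssim\sigma\sqrt{h/m}.$$
Part (a) follows from (F4), because $|g^\circ_\ell|\lesssim|p_\ell|$ for $\ell\le2m$.

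(b) For $m\le m'\le\min\{2m,T\}$ and $f\in\mathcal V$,
$$\langle g^{(m')}-g^{(m)},f\rangle_{[1,m']}=-\langle g^{(m)},f\rangle_{(m,m']}.$$
Thus $\|g^{(m')}-g^{(m)}\|_{[1,m']}\le\|g^{(m)}\|_{(m,2m]}\lesssim\sigma\sqrt{h/m}$, by (a) and (F4). Summing this bound along $m,2m,4m,\dots,T$ gives $\|g^{(T)}-g^{(m)}\|_{[1,m]}\lesssim\sigma\sqrt{h/m}$. ∎

**Lemma A.4.** *Suppose $h/T\to0$. Let $z_t=(\sigma\sqrt T)^{-1}\{s\bar\psi\varepsilon_{j,t}+k(L)\varepsilon_t\}$, where $s$ is fixed, $\|k\|_1=O(\sigma\sqrt h)$, and $(s^2|\bar\psi|^2+\|k\|^2)/\sigma^2\to V<\infty$. Then $|z|_T^2\xrightarrow{p}V$ and $\sum_{t=1}^T\varepsilon_t'z_t\xrightarrow{d}N(0,V)$.*

*Proof.* The linear map from the shocks to $(z_1,\dots,z_T)$ has Frobenius norm $O(1)$. By Young's inequality, it has operator norm $O(\sqrt{h/T})$. So (F1) gives $\operatorname{Var}(|z|_T^2)=O(h/T)$, which proves the first claim.

The variables $\varepsilon_t'z_t$ are martingale differences with fourth moments $O(T^{-2})$. Their conditional variances are $(s^2|\bar\psi|^2+|k(L)\varepsilon_t|^2)/(\sigma^2T)$, which sum to $V+o_p(1)$ by the same argument. The martingale central limit theorem applies. ∎

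For the next lemma, fix $R\ge4$ and define
$$m\equiv\Big\lfloor\frac T{R\mu^2}\Big\rfloor,\qquad G_N\equiv\sum_{t=1}^Nw_{t-1}w_{t-1}',\qquad H_N\equiv G_N+T\Gamma_m.$$
If $\kappa_T\to0$, then $m\ge\max\{h,d\}$ for large $T$, which we assume from now on.

**Lemma A.5.** *The following hold with constants that do not depend on $R$.*

*(a) For $N\le T$ and $s\ge0$, $E|H_N^{-1/2}\sum_{t=1}^Nw_{t-1}\varepsilon_{t+s}'|^2\lesssim\mu^2\log R$.*

*(b) For $T/2\le N\le T$ and any non-random kernel $k$ that vanishes after lag $m$,*
$$E\Big|H_N^{-1/2}\Big\{\sum_{t=1}^Nw_{t-1}(k(L)\varepsilon_t)'-N\sum_\ell F_\ell k_\ell'\Big\}\Big|\lesssim\mu\sqrt{\log R}\,\|k\|_* .$$

*(c) With probability at least $1-C\sqrt{(\log R)/R}$, we have $H_N\preceq26R\,G_N$ for $N\in\{T-h,T\}$.*

*Proof.* (a) Let $S_N$ be the sum and $Q_N\equiv|H_N^{-1/2}S_N|^2$. Both $S_{N-1}$ and $H_N$ are $\mathcal F_{N+s-1}$-measurable, and $H_{N-1}\preceq H_N$. Therefore
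$$E(Q_N\mid\mathcal F_{N+s-1})\le Q_{N-1}+n\,w_{N-1}'H_N^{-1}w_{N-1}\le Q_{N-1}+n\log\frac{\det H_N}{\det H_{N-1}}.$$
Summing and using Jensen's inequality gives $EQ_N\le n\log\det(H_0^{-1}EH_N)$. Now
$$w_{t-1}=A^{t-1}w_0+\sum_{\ell<t}F_\ell(\varepsilon_{t-\ell}+v_{t-\ell}).\tag{8}$$
Assumption 1, Cauchy–Schwarz, and Lemma A.1 then yield
$$E(w_{t-1}w_{t-1}')\preceq C\mu^2\Gamma_T\preceq C\mu^2(2T/m)^C\Gamma_m.$$
Hence $EQ_N\lesssim\log(R\mu^2)\lesssim\mu^2\log R$.

(b) We first remove two edge effects. The part $x_t\equiv\sum_{\ell\ge t}k_\ell\varepsilon_{t-\ell}$ of $k(L)\varepsilon_t$ contributes at most $|x|_T$, and $E|x|_T^2\le\|k\|_*^2$. Next, let $\tilde F_i\equiv\Gamma_m^{-1/2}F_i$, so that $\sum_{i\le m}|\tilde F_i|^2=d$. Since $T\Gamma_m\preceq H_N$,
$$\Big|H_N^{-1/2}\sum_\ell\ell F_\ell k_\ell'\Big|\le T^{-1/2}\sum_\ell\ell|\tilde F_\ell||k_\ell|\lesssim\|k\|_*.$$
It thus suffices to show, for each $\ell\le m$, that
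$$E\Big|H_N^{-1/2}\sum_{s=1}^{N-\ell}(w_{s+\ell-1}\varepsilon_s'-F_\ell)\Big|\lesssim\mu\sqrt{\log R}.\tag{9}$$
Write $w_{s+\ell-1}=A^\ell w_{s-1}+\Gamma_m^{1/2}(a_s+b_s)$, where
$$a_s\equiv\sum_{i\le\ell}\tilde F_i\varepsilon_{s+\ell-i},\qquad b_s\equiv\sum_{i\le\ell}\tilde F_iv_{s+\ell-i}.$$
We bound the three contributions to (9) in turn.

First, (F1) gives $E|\sum_s(a_s\varepsilon_s'-\tilde F_\ell)|^2\lesssim T$. This term contributes $O(1)$.

Second, collect the terms of $\sum_sb_s\varepsilon_s'$ by the date of $v$. Each column then has the form $\sum_tX_tv_t$, where $X_t$ is a combination of the $\tilde F_i$ with distinct shocks as weights, so $E|X_t|^2\le d$. By Cauchy–Schwarz, $E|\sum_sb_s\varepsilon_s'|\lesssim M\sqrt T$. This term contributes $O(M)$.

Third, the remaining term is at most
$$|H_N^{-1/2}A^\ell H_{N-\ell}^{1/2}|\cdot\Big|H_{N-\ell}^{-1/2}\sum_{s\le N-\ell}w_{s-1}\varepsilon_s'\Big|.$$
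Substitute $A^\ell w_{s-1}=w_{s+\ell-1}-\Gamma_m^{1/2}(a_s+b_s)$ in the first factor, and use Lemma A.1 for the part involving $T\Gamma_m$. This gives
$$E|H_N^{-1/2}A^\ell H_{N-\ell}^{1/2}|^2\lesssim1+E\operatorname{trace}(H_N^{-1}G_N)+\frac1T\sum_sE(|a_s|^2+|b_s|^2)\lesssim1+\frac{mM^2}T\lesssim1.$$
Cauchy–Schwarz and part (a) now give (9).

(c) Apply (b) with $N=T-h$ and $k_\ell=\tilde F_\ell1(\ell\le m)$, and call the norm inside the expectation $\Xi$. By (F4), $E\Xi\lesssim\sqrt{T(\log R)/R}$. Also $E|k(L)\varepsilon|_T^2=dT$. By Markov's inequality, with the stated probability both $\Xi\le\sqrt T/4$ and $|k(L)\varepsilon|_T^2\le RT$.

On this event, since $\sum_\ell F_\ell k_\ell'=\Gamma_m^{1/2}$, every $a\in\mathbb R^d$ satisfies
$$\frac T2|\Gamma_m^{1/2}a|\le\sqrt{RT}\,|G_N^{1/2}a|+\frac{\sqrt T}4\Big(|G_N^{1/2}a|+\sqrt T|\Gamma_m^{1/2}a|\Big).$$
Rearranging gives $T\Gamma_m\preceq25R\,G_{T-h}\preceq25R\,G_T$. ∎

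### A.2 Proof of Proposition 1

The probability in Lemma A.5(c) can be made arbitrarily close to 1. It is therefore enough to prove (3) and (4) on that event, with $R$ fixed.

For $N\in\{T-h,T\}$, let $P$ be the $N\times N$ projection on the regressors $w_{t-1}$. Let $U=U_\varepsilon+U_v$ be the $N\times j$ matrix with rows $(u_{1,t},\dots,u_{j,t})$, split according to $u_t=\varepsilon_t+v_t$. Lemma A.5(a) and (c) give $|Pu|=O_p(\mu)$, where $u$ stacks the $u_t'$. Together with (F1) and (F2), this yields
$$\frac1TU'(I-P)U=I+O_p\Big(\frac1{\sqrt T}+\frac{h+\mu^2}T\Big)=I+O_p(\mu\sqrt{h/T}).\tag{10}$$
By Assumption 1(iii), replacing the regressors $w_{1,t},\dots,w_{j,t}$ with $u_{1,t},\dots,u_{j,t}$ multiplies the $j$-th coefficient by $B_{jj}$.

**LP.** Take $N=T-h$. Iterating on (1),
$$y_{t+h}/B_{jj}=c'A^{h+1}w_{t-1}/B_{jj}+(\psi_h-\bar\psi)'u_t+\xi_t+\zeta_t,$$
where $\xi_t\equiv\bar\psi'\varepsilon_t+\sum_{\ell=1}^h\psi_{h-\ell}'\varepsilon_{t+\ell}$, and $\zeta_t$ is the same expression with $v$ in place of $\varepsilon$. By Frisch–Waugh,
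$$\hat\beta_h-e_j'\psi_h=e_j'\{U'(I-P)U\}^{-1}U'(I-P)(\xi+\zeta).$$
The norms of the $h+1$ coefficient vectors in $\xi_t$ sum to at most $\sigma\sqrt{2h}$. Apply Assumption 1(iv), Lemma A.5(a), and (F2) lead by lead. This shows that $|\zeta|$, $|P\xi|$, and $|U_v'\xi|$ are all $O_p(\mu\sigma\sqrt h)$. Hence
$$U'(I-P)(\xi+\zeta)=U_\varepsilon'(\xi+\zeta)+O_p(\mu^2\sigma\sqrt h).$$
Each entry of $U_\varepsilon'\xi$ has mean zero and variance $N\sigma^2$. Collecting terms by the date of $v$ and using Cauchy–Schwarz gives $U_\varepsilon'\zeta=O_p(M\sigma\sqrt T)$. With (10), we obtain
$$\sqrt T(\hat\beta_h-e_j'\psi_h)=\frac1{\sqrt T}\sum_{t=1}^N\varepsilon_{j,t}(\xi_t+\zeta_t)+O_p(\sigma\kappa_T).$$
After re-indexing, the sum equals
$$\sum_{t=1}^Nu_t'\bar\psi\varepsilon_{j,t}+\sum_{t=1}^Tu_t'\{q(L)\varepsilon_t-x_t\},$$
where $x_t$ collects the terms $q_\ell\varepsilon_{t-\ell}$ with $t-\ell\notin[1,N]$. We have $E|x|_T^2=h\|q\|^2$, so $\sum_tu_t'x_t=O_p(\mu\sigma\sqrt h)$. The first sum differs from $\sum_{t=1}^T\varepsilon_t'\bar\psi\varepsilon_{j,t}$ by $O_p(\sigma\sqrt h+\sigma M)$. Using (F3),
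$$\sqrt T(\hat\beta_h-e_j'\psi_h)=Z(q)+\langle q,\alpha\rangle+O_p(\sigma\kappa_T).$$
This is (3), because $\sqrt T(\theta_{h,T}-e_j'\psi_h)=\langle q,\alpha\rangle$.

**VAR.** Take $N=T$. We first linearize the estimator and then evaluate the linear term.

We have $\hat A=A+B\Delta$, with $\Delta\equiv(\sum_tu_tw_{t-1}')G_T^{-1}$. Since $|\Delta G_T^{1/2}|=|Pu|$, Lemma A.5(c) gives
$$|\Delta H_T^{1/2}|=O_p(\mu).\tag{11}$$
Also $\hat\gamma=B(e_j+\eta)/B_{jj}$, where $\eta_i=0$ for $i\le j$ and $\eta_i=e_j'\{U'(I-P)U\}^{-1}U'(I-P)u_i$ for $i>j$. Since $U'(I-P)u_i=U_\varepsilon'\varepsilon_i+O_p(\mu^2)$, equation (10) gives
$$\sqrt T\eta_i=\frac1{\sqrt T}\sum_t\varepsilon_{i,t}\varepsilon_{j,t}+O_p(\kappa_T),\qquad i>j.$$

Let $f_\ell\equiv\Delta F_\ell$ and $\hat f_\ell\equiv\Delta\hat A^{\ell-1}B$. The identity $\hat A^k=A^k+\sum_{i=1}^kA^{k-i}B\Delta\hat A^{i-1}$ yields
$$\hat\delta_h=\Big(\psi_h'+\sum_{\ell=1}^h\psi_{h-\ell}'\hat f_\ell\Big)(e_j+\eta),\qquad\hat f_\ell=f_\ell+\sum_{i<\ell}f_{\ell-i}\hat f_i .$$
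By (11), $\|f\|_{[1,m]}=O_p(\mu/\sqrt T)$. Hence $\sum_{\ell\le h}|f_\ell|=O_p(\mu\sqrt{h/T})=o_p(1)$. Young's inequality gives
$$\|\hat f-f\|_{[1,h]}\le\Big(\sum_{\ell\le h}|f_\ell|\Big)\|\hat f\|_{[1,h]}.$$
It follows that $\|\hat f\|_{[1,h]}=O_p(\mu/\sqrt T)$ and $\|\hat f-f\|_{[1,h]}=O_p(\kappa_T/\sqrt T)$. By Cauchy–Schwarz,
$$\sqrt T(\hat\delta_h-e_j'\psi_h)=\frac1{\sqrt T}\sum_t\varepsilon_t'\bar\psi\varepsilon_{j,t}+\sqrt T\langle q,f\rangle+O_p(\sigma\kappa_T).\tag{12}$$

To evaluate $\langle q,f\rangle$, note from (8) that $\Pi w_{t-1}=g(L)\varepsilon_t+\chi_t$, where
$$\chi_t\equiv\Pi A^{t-1}w_0-\sum_{\ell\ge t}g_\ell\varepsilon_{t-\ell}+\sum_{\ell<t}g_\ell v_{t-\ell}$$
is $\mathcal F_{t-1}$-measurable. The expected values of $|\cdot|_T^2$ for these three terms are at most $K\mu^2\sum_{\ell\le2T}\ell|\Pi F_\ell|^2$, $\sum_\ell\ell|g_\ell|^2$, and $M^2\|g\|_1^2$, respectively. By Lemma A.3(a),
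$$E|\chi|_T^2\lesssim\mu^2\sigma^2h.\tag{13}$$
Let $\tilde g$ be $g$ truncated after lag $m$. By (F4),
$$E|g(L)\varepsilon-\tilde g(L)\varepsilon|_T^2\le(T/m)\|g\|_*^2=O(\mu^2\sigma^2h).\tag{14}$$
Write $\approx$ for equality up to $O_p(\mu^2\sigma\sqrt h)$. Then
$$\begin{aligned}
T\langle q,f\rangle=T\operatorname{trace}(\Pi_m\Gamma_m\Delta')
&\approx T\operatorname{trace}(\Pi\Gamma_m\Delta')=T\langle\tilde g,f\rangle&&\text{by Lemma A.3(b) and (11)}\\
&\approx\textstyle\sum_t(\Delta w_{t-1})'\tilde g(L)\varepsilon_t&&\text{by Lemma A.5(b) and (11)}\\
&\approx\textstyle\sum_t(\Delta w_{t-1})'\Pi w_{t-1}&&\text{by (11), (13), and (14)}\\
&=\textstyle\sum_tu_t'\Pi w_{t-1}&&\text{by the normal equations}\\
&\approx\textstyle\sum_t\varepsilon_t'g(L)\varepsilon_t+\sqrt T\langle g,\alpha\rangle&&\text{by (13), (F2), and (F3).}
\end{aligned}$$
Divide by $\sqrt T$, insert the result in (12), and subtract $\langle q,\alpha\rangle$. This proves (4).

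**Joint limit.** The variance of $Z(q)$ is $\sigma^2$. The variance of $Z(g)$ and its covariance with $Z(q)$ both equal $\sigma^2r_T^2$. By (F4) and Lemma A.3(a), Lemma A.4 applies to every linear combination of $Z(q)/\sigma$ and $Z(g)/\sigma$. The Cramér–Wold device gives (5). ∎

### A.3 Proof of Proposition 2

(i) Use the notation of the LP proof, with $N=T-h$. Then
$$\hat\beta_h-1=\frac{u'(I-P)(\xi+\zeta)}{u'(I-P)u},\qquad\xi_t+\zeta_t=\sum_{k=1}^hu_{t+k}.$$
Let $a\equiv\alpha/\sqrt T$. The assumptions imply $h/T\to0$ and $\|a\|_1=M\sqrt{2h/T}\to0$.

The process $w_t$ differs from $\sum_{s=1}^t\varepsilon_s$ by a term with variance at most $t\|a\|_1^2$. Hence $T^{-2}G_N\xrightarrow{d}\int_0^1W^2>0$, where $W$ is a standard Brownian motion. Uniformly in $k\ge0$, the sum $\sum_tw_{t-1}u_{t+k}$ has mean $O(T)$ and, by (F1), standard deviation $O(T)$. Thus $u'Pu=O_p(1)$ and $u'P(\xi+\zeta)=O_p(h)$.

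By (F1) and Young's inequality, $\sum_t(v_t\xi_t+u_t\zeta_t)$ has standard deviation $O(\sqrt{Th}\,\|a\|_1)=O(Mh)$. Its mean is
$$N\sum_{k=1}^h\Big(a_k+\sum_\ell a_\ell a_{\ell+k}\Big)=N(\theta_{h,T}-1)+\frac{NM^2(3h-1)}{4T}.$$
Similarly, $u'u=N(1+M^2/T)+O_p(\sqrt T)=T\{1+O_p(\sqrt{h/T})\}$. Finally, $T^{-1/2}\sum_{t\le N}\varepsilon_t\xi_t=Z(q)+O_p(h/\sqrt T)$ and $|\theta_{h,T}-1|\le\|a\|_1$. Combining these bounds,
$$\sqrt T(\hat\beta_h-\theta_{h,T})=Z(q)+\frac{M^2(3h-1)}{4\sqrt T}+O_p\Big(\frac{Mh}{\sqrt T}\Big).$$
Divide by $\sigma=\sqrt h$, and use $M\to\infty$ and Lemma A.4.

(ii) We have $T(\hat A-1)\xrightarrow{d}X\equiv\int_0^1W\,dW/\int_0^1W^2$ (Phillips, 1987). Since $\hat\delta_h=\hat A^h$, the limit in question is $\lambda^{-1/2}(e^{\lambda X}-1)$. It is non-degenerate and bounded below, so it is not normal. ∎

### A.4 Proof of Proposition 3

The statement about averages follows from (5) and (6). For the lower bound, take a sequence in $\mathcal S(r)$ and set its $\alpha$ to zero, which leaves $r_T$ unchanged. Unmarked symbols refer to this reference sequence, whose law we denote by $\mathbb P_0$. Constants may now depend on the parameter $s$ introduced next.

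**A two-parameter family.** Let $\mathcal O\equiv\{s\in\mathbb R^2:|s_2|\sqrt{1-r^2}<M\}$. For $s\in\mathcal O$, define
$$J\equiv\frac{s_1\bar\psi e_j'}{\sigma\sqrt T},\qquad D\equiv\frac{s_1\Pi}{\sigma\sqrt T},$$
and let $\mathbb P_s$ be the DGP with
$$B^s\equiv B(I+J),\qquad A^s\equiv A+B^sD,\qquad\alpha^s\equiv s_2(q-g)/\sigma .$$
We check Assumption 1 for large $T$. First, $\|\alpha^s\|=|s_2|\sqrt{1-r_T^2}\le M$. Next, $J^2=0$, so $I+J$ is invertible and $c'B^s\ne0$. The first $j$ rows of $B^s$ and $B$ agree. The columns of $(B,AB,\dots,A^{d-1}B)$ and of its perturbed version span the same space, so $\Gamma_d$ remains nonsingular.

It remains to bound the roots. Suppose $A^s$ has an eigenvalue $\lambda$ with $|\lambda|>1+K'/T$, where $K'\equiv K+2C_0$. Then the matrix
$$D(\lambda I-A)^{-1}B^s=\sum_{\ell\ge1}\lambda^{-\ell}DF_\ell(I+J)$$
has eigenvalue 1. By Lemma A.1, Lemma A.3(a), and (F4), the sum of $|\Pi F_\ell|$ over $\ell\in(iT,(i+1)T]$ is $\lesssim C_0^i\sigma\sqrt h$ for every $i\ge0$. On this block, $|\lambda|^{-\ell}\le(1+K')^{-i}$. So the matrix has norm $O(\sqrt{h/T})$, a contradiction for large $T$.

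**Likelihood ratio.** Under $\mathbb P_s$, we have $w_t=Aw_{t-1}+Bu_t^*$, where
$$u^*_t\equiv(I+J)\{Dw_{t-1}+\varepsilon_t+a(L)\varepsilon_t\},\qquad a\equiv\alpha^s/\sqrt T.$$
The data are thus a function of $u_1^*,\dots,u_T^*$ that does not depend on $s$. We compute the likelihood ratio of these variables, jointly with the pre-sample shocks. Given the latter, the map from $(\varepsilon_t)_{t=1}^T$ to $(u^*_t)_{t=1}^T$ is triangular with unit diagonal. Hence, under $\mathbb P_0$,
$$\log\frac{d\mathbb P_s}{d\mathbb P_0}=\sum_t\varepsilon_t'z_t-\frac12|z|_T^2,\qquad z_t=J\varepsilon_t+Dw_{t-1}+a(L)\varepsilon_t-\sum_{\ell<t}a_\ell z_{t-\ell}.$$
Since $\|a\|_1=O(\sqrt{h/T})$, Young's inequality and (13) give $E|z|_T^2=O(1)$. They then show that
$$z_t=\frac{s_1\bar\psi\varepsilon_{j,t}+\{s_1g+s_2(q-g)\}(L)\varepsilon_t}{\sigma\sqrt T}+x_t,$$
where $x_t$ is $\mathcal F_{t-1}$-measurable and $E|x|_T^2=O(h/T)$. By (F2) and Lemma A.4,
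$$\log\frac{d\mathbb P_s}{d\mathbb P_0}=s'Y_T-\frac12s'\mathcal Is+o_p(1),\qquad Y_T\equiv\frac1\sigma\begin{pmatrix}Z(g)\\Z(q)-Z(g)\end{pmatrix}\xrightarrow{d}N(0,\mathcal I),$$
with $\mathcal I\equiv\operatorname{diag}(r^2,1-r^2)$.

**The perturbed estimand.** Let $\vartheta(s)\equiv s_1r^2+s_2(1-r^2)$. Combine (3) and (4) under $\mathbb P_0$ with Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6 and Example 6.7). Under $\mathbb P_s$, this gives
$$\sqrt T(\hat\beta_h-\theta_{h,T})/\sigma\xrightarrow{d}N(\vartheta(s),1),\qquad\sqrt T(\hat\delta_h-\theta_{h,T})/\sigma\xrightarrow{d}N(s_1r^2,r^2).$$
Proposition 1 also applies directly to $\mathbb P_s$, so $\sqrt T(\hat\beta_h-\theta^s_{h,T})/\sigma^s\xrightarrow{d}N(0,1)$. The convergence of types theorem therefore yields
$$\sigma^s/\sigma\to1,\qquad\sqrt T(\theta^s_{h,T}-\theta_{h,T})/\sigma\to\vartheta(s).$$
Comparing the variance of the VAR limit above with (5) along subsequences then shows that $r_T^s\to r$. Hence the perturbed sequence belongs to $\mathcal S(r)$.

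**Information inequality.** Assume $\bar v<\infty$, as otherwise there is nothing to prove. By tightness, $(\sqrt T(\hat\theta-\theta_{h,T})/\sigma,Y_T)$ converges under $\mathbb P_0$, along a subsequence, to some $(X,Y)$. By Le Cam's third lemma, its limit law under $\mathbb P_s$ has density $\exp(s'Y-s'\mathcal Is/2)$ relative to the law of $(X,Y)$. Denote moments under this law by a subscript $s$.

The normalized estimation error under $\mathbb P_s$ converges to $X-\vartheta(s)$. So for all $s\in\mathcal O$,
$$|E_sX-\vartheta(s)|\le\bar b,\qquad\operatorname{Var}_s(X)\le\bar v.$$
In this exponential family, $E_sX$ is smooth on $\mathcal O$ with gradient $\operatorname{Cov}_s(X,Y)$, and $\operatorname{Var}_s(Y)=\mathcal I$. Bessel's inequality gives
$$\bar v\ge\frac{(\partial_1E_sX)^2}{r^2}+\frac{(\partial_2E_sX)^2}{1-r^2},$$
where a term with zero denominator is omitted. Average over a rectangle $[-S_1,S_1]\times[-S_2,S_2]\subset\mathcal O$. By the bias bound, the two derivatives have averages of at least $r^2-\bar b/S_1$ and $1-r^2-\bar b/S_2$. Jensen's inequality yields
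$$\bar v\ge\frac{(r^2-\bar b/S_1)_+^2}{r^2}+\frac{(1-r^2-\bar b/S_2)_+^2}{1-r^2}.$$
Letting $S_1\to\infty$ and $S_2\uparrow M/\sqrt{1-r^2}$ proves (7). ∎
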